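# A Square-root Law for the Climate of Learned Models of the Lorenz System

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned model of a chaotic system is usually judged by its long-time statistics, or climate, while convergence theory for such models mostly concerns finite horizons. We determine the exact order of the worst-case climate error for the classical Lorenz attractor, and for geometric Lorenz attractors whose equilibrium is smoothly linearisable with saddle index below $1/2$. Let the model vector field be within a small distance $\varepsilon$ of the true one in Lipschitz norm. It may be non-smooth and time-dependent. For almost every initial state in a compact subset of the basin, the long-time average of a Lipschitz observable $g$ has error at most $C(\sigma(g)\sqrt\varepsilon+\mathrm{Lip}(g)\varepsilon^{2/3})$, where $\sigma(g)^2$ is its variance in the central limit theorem. Conversely, if $\sigma(g)>0$, there are polynomial vector fields and shallow ReLU networks of this accuracy for which almost every such orbit is biased by at least $c\,\sigma(g)\sqrt\varepsilon$. As an application, a regularised variant of the Koopman generator method DRAGONS, trained on data that fill a ball and run with small irregular steps, recovers the Lorenz climate at a polynomial rate.

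## 1 Introduction

Forecasts of a chaotic system lose their accuracy after a few Lyapunov times. Beyond that horizon, one asks whether the model visits each region of state space with the correct frequency. Čukarska et al. (2026) apply this test to DRAGONS, which approximates the Koopman generator by gEDMD (Klus et al., 2020) on neurons sampled from pairs of data points (Bolager et al., 2023). With ReLU neurons and irregular time steps, it matches the distribution of Lorenz orbits closely. Their theorems give $L^2$ convergence over finite horizons and do not explain this observation.

Existing results on statistical stability do not explain it either. For the Lorenz flow, they give continuity of the physical measure along smooth autonomous families. A ReLU model is only Lipschitz, and irregular steps make it non-autonomous, so it need not have a physical measure at all. Nor is it enough to shadow its orbits by true ones, because those may be atypical. Park et al. (2024) obtain statistical accuracy by assuming that they are nearly typical.

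In this work, **we show that the worst-case climate error is of the order of the square root of the Lipschitz error**. The mechanism is selection. Orbits whose average of $g$ is off by $a$ become rare at an exponential rate of about $a^2/(2\sigma(g)^2)$. An error $\varepsilon$ in the Jacobian can offset a rate of order $\varepsilon$, and no more.

Our contributions, all under Assumption 1 below, are as follows.

- We bound the climate error of every Lipschitz-close, possibly time-dependent model (Theorem 1).
- We prove a matching lower bound for every Lipschitz observable of positive variance. It is attained by polynomial and ReLU models (Theorem 2).
- We derive a climate guarantee for a regularised variant of DRAGONS on the classical Lorenz system (Theorem 3).

Related works are reviewed in Appendix A.

## 2 Methodology

### 2.1 Models and their climate

Let $F$ be a smooth vector field on $\mathbb R^3$ with flow $\varphi_t$, attractor $\Lambda$ and physical measure $\mu$. Fix a compact subset $U$ of the basin of $\Lambda$, and a large closed ball $\mathcal X$ centred at the origin. Write $\|f\|_{\rm Lip}=\sup_{\mathcal X}|f|+\mathrm{Lip}(f|_{\mathcal X})$.

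A *model with defect at most* $\varepsilon$ is an equation
$$\dot x=F(x)+e(t,x),\qquad \sup_t\|e(t,\cdot)\|_{\rm Lip}\le\varepsilon,$$
with $e$ measurable in $t$. Its solutions are $x(t)=\psi_t(x)$. For a Lipschitz observable $g$, its bias at time $t$ is
$$B_t(g,x)=\frac1t\int_0^tg(\psi_sx)\,ds-\int g\,d\mu .$$
For the true flow and $x\sim\mu$, $\sqrt t\,B_t$ converges in law to $\mathcal N(0,\sigma(g)^2)$, and $\sigma(g)>0$ for typical $g$ (Holland & Melbourne, 2007).

### 2.2 A regularised variant of DRAGONS

Let $\rho$ be a density on the ball $3\mathcal X$, bounded above and away from zero. Draw $N$ independent pairs $(y,y')$ from the generator-driven density, which is proportional to
$$\rho(y)\rho(y')\,\frac{|(y'-y)^\top(F(y')-F(y))|}{|y'-y|^3}.$$
Each pair gives $w=(y'-y)/|y'-y|$ and $b=w\cdot y$. The dictionary is
$$\Phi(x)=\big(1,\;x,\;N^{-1/2}(w_1\cdot x-b_1)_+,\dots,N^{-1/2}(w_N\cdot x-b_N)_+\big).$$

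Independently draw $M\ge N$ points $x^{(m)}$ from $\rho$ conditioned on $2\mathcal X$, with velocities $\dot x^{(m)}$ accurate to $N^{-1/2}$. Let $S$ and $\dot S$ have rows $M^{-1/2}\Phi(x^{(m)})^\top$ and $M^{-1/2}(D\Phi(x^{(m)})\dot x^{(m)})^\top$. The generator matrix is $L=S_\varsigma^+\dot S$, where the pseudoinverse discards singular values below $\varsigma=\sqrt{\log N/N}$. For prescribed steps $\tau_k$, the forecast is
$$x_{k+1}=\mathbf C\exp(\tau_kL^\top)\Phi(x_k),$$
where $\mathbf C$ selects the state coordinates of $\Phi$.

This differs from the original method in the normalisation of the neurons, the constant feature, the prescribed truncation level, the exact read-out, and the independent sampling of neurons from a larger region.

## 3 Theoretical results

This section states the theorems and sketches their proofs. Complete proofs are in Appendices B–D.

### 3.1 The square-root law

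**Assumption 1.** $F$ is $C^\infty$, and $\Lambda$ is a geometric Lorenz attractor with the following properties.

1. $\Lambda$ has a dominated splitting $E^s\oplus E^{cu}$, with $E^s$ one-dimensional and contracted.
2. The origin is an equilibrium in $\Lambda$ with eigenvalues $\lambda_u>0>-\lambda_s>-\lambda_{ss}$. The flow is $C^2$-linearisable there, and the saddle index $\nu=\lambda_s/\lambda_u$ is below $1/2$.
3. The basin contains a smooth cross-section $\Sigma$ with a $C^{1+\alpha}$ chart $(u,v)\in[-1,1]^2$. The curve $\Gamma=\{u=0\}$ lies in the stable manifold of the origin. Every orbit in the basin meets $\operatorname{int}\Sigma$ or tends to the origin.
4. The first return map $R$ and return time $r$ are smooth on $\Sigma\setminus\Gamma$, and the closure of the image of $R$ lies in $\operatorname{int}\Sigma$. Near $\Gamma$, a return consists of a bounded transit, the linear passage by the origin, and another bounded transit.
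5. $R(u,v)=(Tu,H(u,v))$, and $\log(|u|^{1-\nu}|T'(u)|)$ is Hölder on each side of $0$. For some $\lambda>1$ we have $|(T^n)'|\ge c\lambda^n$, and $R^n$ contracts the leaves $\{u=\text{const}\}$ by $C\lambda^{-n}$. The map $T$ has a unique absolutely continuous invariant probability measure, which is mixing.

The Lorenz equations with parameters $(10,28,8/3)$ satisfy Assumption 1. Apart from the last sentence of item 2, this is the standard description resulting from Tucker (2002); see Araújo et al. (2015, Section 2) and Bahsoun et al. (2020, Sections 2 and 4).

For that sentence, the eigenvalues are $(-11\pm\sqrt{1201})/2$ and $-8/3$, so $\nu\approx0.225$. The integer relations among them are the multiples of $(8,8,-33)$. None is a resonance, so Sternberg's theorem gives a smooth linearisation.

Below, $c$, $C$ and $\varepsilon_0$ are positive constants that depend only on $F$, $U$ and $\mathcal X$, unless stated otherwise.

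**Theorem 1 (Upper bound).** *Let Assumption 1 hold and consider a model with defect at most $\varepsilon\le\varepsilon_0$. For every Lipschitz $g$ and Lebesgue-almost every $x\in U$,*
$$\limsup_{t\to\infty}|B_t(g,x)|\le C\big(\sigma(g)\sqrt\varepsilon+\mathrm{Lip}(g)\,\varepsilon^{2/3}\big).$$
*In particular, for almost every $x\in U$, all limit points of the empirical measures are within Wasserstein-1 distance $C\sqrt\varepsilon$ of $\mu$.*

*Proof sketch.* We cut a model orbit at its very close approaches to the origin. The pieces in between are shadowed by true orbits. The area formula bounds the volume of initial states that follow a given list of pieces, and a transfer operator sums over all lists. A close approach has weight $o(\varepsilon)$ because $\nu<1/2$. Tilting by $\theta g$ then gives a bias of order $\varepsilon/\theta$, as long as $\sigma(g)^2\theta^2+\theta^3=O(\varepsilon)$. ∎

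**Theorem 2 (Lower bound).** *Let Assumption 1 hold and let $g$ be Lipschitz with $\sigma(g)>0$. For every $\varepsilon>0$ below a threshold depending on $g$, there are a $C^1$ field $e_*$ and $\eta'>0$ with the following property. Every model with $\sup_t\|e(t,\cdot)-e_*\|_{\rm Lip}\le\eta'$ has defect at most $\varepsilon$ and satisfies*
$$\liminf_{t\to\infty}B_t(g,x)\ge c\,\sigma(g)\sqrt\varepsilon\qquad\text{for almost every }x\in U.$$
*These models include autonomous ones for which $F+e$ is a polynomial, and ones for which it is a shallow ReLU network.*

*Proof sketch.* We give an extra weight of order $\varepsilon$ to itineraries that will be biased after a long delay. Conjugating $T$ by the distribution function of the associated conformal measure turns this weight into a change of slope. The delay makes the conjugacy exponentially close to the identity, so the change can be cut off near $\Gamma$ and realised by a vector field. The counting argument of Theorem 1 then shows that the orbits without the stated bias form a null set. ∎

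Thus $1/2$ is the exact Hölder exponent of the Lorenz climate with respect to the $C^1$ distance, even among polynomial vector fields of unrestricted degree. Since $c$ and $C$ do not depend on $g$, the worst-case bias of an observable is fixed, up to constants, by its natural fluctuations.

### 3.2 The climate of DRAGONS

**Theorem 3.** *Let $F$ be the classical Lorenz field and use the method of Section 2.2. For large $N$, the following holds with probability at least $1-1/N$. For every sequence $0<\tau_k\le N^{-3/5}$ with $\sum_k\tau_k=\infty$, and almost every $x_0\in U$,*
$$\limsup_{n\to\infty}W_1\!\left(\frac{\sum_{k<n}\tau_k\delta_{x_k}}{\sum_{k<n}\tau_k},\,\mu\right)\le C_\rho\Big(\frac{\log N}{N}\Big)^{1/24}.$$

*Proof sketch.* Truncation bounds the Euclidean norm of the coefficients. Few kinks cross a small cube, so the gradient of the fitted field varies little on it. This upgrades the least-squares error to a Lipschitz error, and Theorem 1 applies. ∎

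### 3.3 Limitation: weaker norms

The Lipschitz norm in Theorem 1 cannot be replaced by the uniform norm, or by $W^{1,p}$ with $p<\infty$. Take $e(x)=-2\lambda_u\,x\,\omega(x/\delta)$, where $\omega$ is a bump equal to one near zero. These norms vanish as $\delta\to0$. Yet the origin becomes a sink, so an open set of initial states has a point mass as its climate.

## 4 Conclusion

On the Lorenz attractor, accuracy $\varepsilon$ in Lipschitz norm guarantees accuracy $\sqrt\varepsilon$ in climate, and in general nothing better. The guarantee requires neither smoothness nor autonomy of the model.

**Some questions remain open.** Our proof needs $\nu<1/2$, and it does not identify the best constant. The exponent $1/24$ is not optimised. Theorem 3 needs data throughout a ball, and so does not cover training on the attractor alone. Finally, Theorem 2 is a worst-case statement, and fitted models may do much better.

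## References

- Alves, Soufi (2014). Statistical stability of geometric Lorenz attractors. arXiv:1209.6504.
- Araújo (2021). On the statistical stability of families of attracting sets and the contracting Lorenz attractor. arXiv:2006.12157.
- Araújo, Melbourne (2017). Existence and smoothness of the stable foliation for sectional hyperbolic attractors. *Bull. London Math. Soc.* 49.
- Araújo, Melbourne, Varandas (2015). Rapid mixing for the Lorenz attractor and statistical limit laws for their time-1 maps. arXiv:1311.5017.
- Bahsoun, Melbourne, Ruziboev (2020). Variance continuity for Lorenz flows. arXiv:1812.08998.
- Bahsoun, Ruziboev (2019). On the statistical stability of Lorenz attractors with a $C^{1+\alpha}$ stable foliation. arXiv:1701.08601.
- Bolager, Burak, Datar, Sun, Dietrich (2023). Sampling weights of deep neural networks. *NeurIPS*.
- Bowen (1975a). *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*. Springer.
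- Bowen (1975b). A horseshoe with positive measure. *Invent. Math.* 29.
- Bowen, Ruelle (1975). The ergodic theory of Axiom A flows. *Invent. Math.* 29.
- Campbell, Quas (2001). A generic $C^1$ expanding map has a singular S-R-B measure. *Comm. Math. Phys.* 221.
- Catsigeras, Cerminara, Enrich (2015). The Pesin entropy formula for $C^1$ diffeomorphisms with dominated splitting. *Ergodic Theory Dynam. Systems* 35.
- Čukarska, Gollwitzer, Li, Fediukov, Monfared, Dietrich (2026). Data-driven random-feature approximation of Koopman generators of nonlinear continuous-time systems. arXiv:2610.39897.
- Galatolo, Lucena (2020). Spectral gap and quantitative statistical stability for systems with contracting fibers and Lorenz-like maps. *Discrete Contin. Dyn. Syst.* 40.
- Hennion (1993). Sur un théorème spectral et son application aux noyaux lipchitziens. *Proc. Amer. Math. Soc.* 118.
- Holland, Melbourne (2007). Central limit theorems and invariance principles for Lorenz attractors. *J. London Math. Soc.* 76.
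- Kadyrov (2015). Effective uniqueness of Parry measure and exceptional sets in ergodic theory. *Monatsh. Math.* 178.
- Keller (1982). Stochastic stability in some chaotic dynamical systems. *Monatsh. Math.* 94.
- Klus, Nüske, Peitz, Niemann, Clementi, Schütte (2020). Data-driven approximation of the Koopman generator. *Physica D* 406.
- Llamazares-Elias, Llamazares-Elias, Latz, Klus (2024). Data-driven approximation of Koopman operators and generators. arXiv:2405.00539.
- Melbourne, Török (2004). Statistical limit theorems for suspension flows. *Israel J. Math.* 144.
- Park, Yang, Chandramoorthy (2024). When are dynamical systems learned from time series data statistically accurate? arXiv:2411.06311.
- Quas (1996). Non-ergodicity for $C^1$ expanding maps and $g$-measures. *Ergodic Theory Dynam. Systems* 16.
- Rühr, Sarig (2022). Effective intrinsic ergodicity for countable state Markov shifts. *Israel J. Math.* 251.
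- Tucker (2002). A rigorous ODE solver and Smale's 14th problem. *Found. Comput. Math.* 2.
- Young (1990). Large deviations in dynamical systems. *Trans. Amer. Math. Soc.* 318.

## Appendix A. Related Works

**Learned dynamics.** Llamazares-Elias et al. (2024) prove convergence of gEDMD generators, and Čukarska et al. (2026) extend this to finite-horizon trajectories. The closest result on climate is that of Park et al. (2024). It concerns uniformly hyperbolic maps and assumes that shadowing orbits are nearly typical. Theorems 1 and 2 measure how atypical model orbits can be on the Lorenz attractor.

**Statistical stability.** Continuity of the Lorenz physical measure along smooth families is due to Alves & Soufi (2014) and Bahsoun & Ruziboev (2019); see also Araújo (2021). Moduli of order $\varepsilon\log(1/\varepsilon)$ are known for interval maps (Keller, 1982) and Lorenz-like skew products (Galatolo & Lucena, 2020), under uniform regularity bounds on the perturbed maps. Theorem 2 shows that $C^1$-closeness alone cannot give such a modulus.

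**Sources of the method.** Bounding volumes by Jacobians and deducing large deviations goes back to Bowen & Ruelle (1975) and Young (1990). Catsigeras et al. (2015) do this for $C^1$ dominated splittings. Changing statistics through a non-smooth conjugacy is an idea from Bowen (1975b), Quas (1996) and Campbell & Quas (2001). Square-root inequalities between an entropy deficit and the distance to an equilibrium state appear, for shifts, in Kadyrov (2015) and Rühr & Sarig (2022), the latter with the variance as constant. We show that for the singular Lorenz flow, a Lipschitz error $\varepsilon$ acts as such a deficit of order exactly $\varepsilon$.

## Appendix B. Proof of the upper bound

### B.1 Assumptions & Notation

Fix a compact subset $K$ of the basin that contains all orbits of small perturbations starting in $U$ or near $\Sigma$. We take $\mathcal X$ large enough that $K\subset\operatorname{int}\mathcal X$. Let $\Sigma_0\subset\operatorname{int}\Sigma$ be a compact neighbourhood of the closure of the image of $R$. Write $z(u)=|u|^\nu$.

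In linearising coordinates $(X,Y,Z)\in[-1,1]^3$, the passage by the origin is
$$(X,Y,1)\mapsto(\pm1,\;Y|X|^{\lambda_{ss}/\lambda_u},\;|X|^\nu),\quad\text{in time }-\lambda_u^{-1}\log|X|. \tag{1}$$
As a function on $\Sigma$ near $\Gamma$, the entry coordinate $X$ is $C^{1+\alpha}$ and vanishes to first order on $\Gamma$. Hence $X/u$ is Hölder and bounded away from zero. For $u,u'$ of equal sign, (1) and item 5 give
$$|R(u,v)-R(u',v)|\le C|Tu-Tu'|,\qquad |Tu-Tu'|\asymp|z(u)-z(u')|. \tag{2}$$

We use three known facts.

- $E^s$ extends to a continuous invariant line field near $\Lambda$, and hence on the basin (Araújo & Melbourne, 2017).
- For Lipschitz $g$, the function $G(\xi)=\int_0^{r(\xi)}g(\varphi_t\xi)\,dt$ equals $-g(0)\lambda_u^{-1}\log|u|$ plus a function that is Hölder on each side of $\Gamma$, with norm at most $C\|g\|_{\rm Lip}$ (Holland & Melbourne, 2007; Bahsoun et al., 2020). Taking $g=1$ covers $r$.
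- $\mu$ is the suspension of the $R$-invariant lift of the invariant density of $T$. Let $\bar r$ be the mean return time. If $\int g\,d\mu=0$, then $G$ has mean zero and asymptotic variance $\bar r\sigma(g)^2$ (Melbourne & Török, 2004).

Since $\nu<1/2$, we can fix constants with
$$\lambda_s<\lambda_*<\lambda_u-\lambda_s,\qquad \kappa=\frac{\lambda_u-\lambda_s-\lambda_*}{3},\qquad \frac{2\lambda_s}{\lambda_s+\lambda_*}<\gamma<1,$$
and $\beta>0$ with $\gamma(1+\beta)<1$ and $2+\beta<1/\nu$. Note that $\gamma>\nu$.

Throughout, the defect is at most $\varepsilon\le\varepsilon_0$. We also fix positive numbers $a,\iota$ with
$$\sup|e|\le a\le\iota\le\varepsilon.$$
For Theorem 1, $a=\iota=\varepsilon$. For Theorem 2, both are much smaller.

The maps $\psi_t$ are bi-Lipschitz. By the theorems of Rademacher and Fubini, for almost every $x$ the field $e(t,\cdot)$ is differentiable at $x(t)$ for almost every $t$. For such $x$, Grönwall's inequality shows that $D\psi_t(x)$ exists and is the propagator of $A_x(t)=DF(x(t))+De(t,x(t))$. Put $J(t,x)=\|\wedge^2D\psi_t(x)\|$.

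### B.2 Jacobians and volumes

Call a matrix function $A$ *admissible* along a curve $x(\cdot)$ in $K$ if $|\dot x-F(x)|\le\delta$ and $\|A-DF(x)\|\le\delta$ almost everywhere. Let $M_A(t,s)$ be its propagator and put $J_A(t,s)=\|\wedge^2M_A(t,s)\|$.

**Lemma 1.** *For a small fixed $\delta$, let $A,B$ be admissible along the same curve on $[s,t]$. Let $E=E^s(x(s))^\perp$, and let $\Pi$ be the orthogonal projection onto $E^s(x(t))^\perp$. Then:*

1. $J_A(t,s)\asymp|\det(\Pi M_A(t,s)|_E)|$;
2. $J_A(t,s)\ge cJ_A(t,t')J_A(t',s)$ *for $s\le t'\le t$;*
3. $|\log J_A(t,s)-\log J_B(t,s)|\le C+C\int_s^t\|A-B\|$.

*Proof.* Over a sufficiently long fixed time, the true flow maps the complement of a narrow cone around $E^s$ strictly into itself. It also stretches those vectors much more than it stretches $E^s$. Both properties persist for small $\delta$.

Hence the planes $M_A(t',s)E$ and the lines $M_A(t,t')^{-1}E^s(x(t))$ form a uniformly transverse invariant splitting in which the plane dominates. On every subinterval, $J_A$ is therefore comparable to the area growth of the plane. This proves claims 1 and 2.

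For claim 3, $A_\omega=A+\omega(B-A)$ is admissible for $\omega\in[0,1]$. Duhamel's formula gives
$$\frac{d}{d\omega}\log|\det(\Pi M_{A_\omega}(t,s)|_E)|=\int_s^t\operatorname{tr}\big(P_\omega(t')(B-A)(t')\big)\,dt',$$
where $P_\omega$ projects onto the plane along the line. These projections are uniformly bounded. ∎

An orbit *follows* $(\eta_i,r_i,d_i)$ on $[t_i,t_{i+1}]$ if
$$|t_{i+1}-t_i-r_i|\le d_i,\qquad |x(t_i+s)-\varphi_s\eta_i|\le d_i\quad(0\le s\le t_{i+1}-t_i).$$

**Lemma 2 (Volume bound).** *There is $\delta_1>0$ with the following property. Fix triples $(\eta_i,r_i,d_i)_{i<n}$ with $d_i\le\delta_1$. Let $\mathcal A$ be a measurable set of states whose orbits follow them, with measurable times $0=t_0<\dots<t_n$. Then*
$$\int_{\mathcal A}J(t_n(x),x)\,dx\le C\exp\Big(C\sum_id_i\Big).$$

*Proof.* The drift $D_i=t_i-\sum_{j<i}r_j$ has increments of size at most $d_i$. Split the indices into consecutive groups with $\sum d_i\in[\delta_1,2\delta_1]$, allowing a smaller last group. Record $\lfloor D_i/\delta_1\rfloor$ at the start of each group. This partitions $\mathcal A$ into at most $7^{1+\sum d_i/\delta_1}$ classes.

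Within a class, corresponding times differ by at most $5\delta_1$. Fix a member $x_*$ and put $t_*=t_n(x_*)$. All orbits of the class stay within $C\delta_1$ of $x_*(\cdot)$ on $[0,t_*]$. For small $\delta_1$ and $\varepsilon_0$, the matrices $A_x$ are admissible along $x_*$. The difference of any two orbits of the class also solves a linear equation with an admissible matrix.

Take $E$ and $\Pi$ as in Lemma 1. By claim 1, $\Pi\psi_{t_*}$ is injective on each slice of the class parallel to $E$, and its Jacobian is comparable to $J(t_n(x),x)$. Its image is bounded. The area formula and Fubini's theorem bound the integral over the class by $C$. ∎

### B.3 Coding of model orbits

**Lemma 3 (One passage).** *Let $x(t_0)$ be within distance $a$ of $\Sigma_0$. Either the orbit eventually stays in the linearising box, or there are $t_1$ and $\zeta\in\Sigma\setminus\Gamma$ such that $x(t_1)\in\Sigma_0$ and the orbit follows $(\zeta,r(\zeta),Ca)$ on $[t_0,t_1]$. The initial states whose orbits eventually stay in the box form a null set.*

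*Proof.* Away from $\Gamma$ the return time is bounded, and Grönwall's inequality and transversality suffice.

Near $\Gamma$, the orbit enters the box in bounded time and can leave it only through $|X|=1$. If it leaves, take the linear solution with the same $(Y,Z)$ at entry and the same $X$ at exit. Apply variation of constants, forward for $(Y,Z)$ and backward for $X$. The two solutions stay $Ca$-close, however long the passage lasts. Continue the true solution backward and forward to $\Sigma$, which takes bounded time.

In the box, the perturbation has Lipschitz constant at most $C\varepsilon$. Two solutions that initially differ only in $X$ therefore separate exponentially. So the set of points trapped from a given integer time onward meets each line in the $X$-direction at most once, and is null. ∎

By compactness and the same argument, almost every model orbit from $U$ reaches $\Sigma_0$. It is then within $a$ of $\Sigma_0$ at some rational time. Since $\psi_t$ preserves null sets, we may restart the clock and assume that $x(0)$ is within $a$ of $\Sigma_0$. Lemma 3 then gives, almost everywhere, measurable times $t_i\to\infty$ and points $\zeta_i$ with $|R\zeta_i-\zeta_{i+1}|\le Ca$. Write $u_i=u(\zeta_i)$.

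Call passage $i$ *deep* if $z(u_i)<\iota^\gamma$, and *regular* otherwise. A deep passage lasts at least $(\gamma/\lambda_s)\log(1/\iota)-C$. Among the first $n$ passages, a *run* is a maximal block of regular ones.

**Lemma 4 (One run).** *Let $j,\dots,k-1$ be a run. Let $|y_k-Tu_{k-1}|\le C\iota$ and $|v_*-v(\zeta_j)|\le\iota$. There is a true orbit $\eta_{i+1}=R\eta_i$ with $v(\eta_j)=v_*$ and $u(\eta_k)=y_k$ such that the following holds for $j\le i<k$. The coordinate $y_i=u(\eta_i)$ has the sign of $u_i$, $|z(y_i)-z(u_i)|\le C\iota$, and the model orbit follows*
$$(\eta_i,r_i,d_i)=\big(\eta_i,\;r(\eta_i),\;C\iota/z(y_i)\big).$$

*Proof.* For $j\le m\le k$, pull back $u_m$ (or $y_k$, if $m=k$) along the inverse branches given by the signs of $u_{m-1},\dots,u_j$. Compositions of inverse branches are defined on intervals and contract exponentially. As long as they are defined, the pull-backs from $m$ and $m+1$ thus differ at index $i$ by at most $C\lambda^{-(m-i)}\iota$. These errors sum to at most $C\iota$.

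By (2), $Tu_i$ is at distance at least $c\iota^\gamma\gg\iota$ from the singular end of the range of its branch. It is at distance at least $c$ from the other end. Induction on $m$, and downward on $i$, shows that all pull-backs are defined. The last one gives $y_i$, with $|y_i-u_i|+|Ty_i-Tu_i|\le C\iota$.

By (2), the points $(y_i,v(\zeta_i))$ form a $C\iota$-pseudo-orbit of $R$ whose jumps lie along leaves. Summing the contraction along leaves gives $|\eta_i-\zeta_i|+|R\eta_i-R\zeta_i|\le C\iota$.

Near $\Gamma$, the exit values $|X|^\nu$ of $\eta_i$ and $\zeta_i$ therefore differ by at most $C\iota$. Their entry values $X$ have ratio $1+O(\iota/z(y_i))$. By (1), the two passages and their durations differ by $O(\iota/z(y_i))$. Away from $\Gamma$ this is immediate. Now apply Lemma 3. ∎

Let $I_*$ be the set of points whose $T$-orbit avoids $0$. We fix the choices in Lemma 4 as follows.

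- The value $v_*$ is taken from a grid of mesh $\iota$.
- If a deep passage follows the run, then $|u_k|\le\iota$, and $y_k$ is one fixed point of $I_*\cap[-\iota,\iota]$.
- For the final run, $y_k$ is taken from a fixed $\iota$-net in $I_*$.

Since $r_i\le C(1+|\log z(y_i)|)$, on regular passages
$$d_ir_i\le C\iota z(y_i)^{-1-\beta}\le C\iota^{1-\gamma(1+\beta)}. \tag{3}$$

Fix a smooth $\chi:[-1,1]\to[0,1]$ that vanishes near $\pm1$ and equals one on an interval $I_0$ containing $u(\Sigma_0)\cup\{0\}$ in its interior.

**Lemma 5 (Counting).** *There is $C_0$ with the following property. For a measurable $w\ge0$ on $I_*$, define*
$$\mathcal Mf(y)=\sum_{Tu=y,\;z(u)\ge\iota^\gamma/2}\chi(u)\,w(u)\Big(1+\frac{C_0\iota}{z(u)}\Big)f(u).$$
*If $\sum_{k\ge0}\|\mathcal M^k1\|_\infty\le1/\iota$, then for almost every $x$ the following sequence is bounded:*
$$Q_n=J(t_n,x)\prod_{i<n\text{ regular}}w(y_i)\prod_{i<n\text{ deep}}e^{-\lambda_*(t_{i+1}-t_i)}.$$

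*Proof.* By (1), a deep passage follows $(\eta,r(\eta),\delta_1)$ for some $\eta$ in a fixed, sufficiently fine grid in $(\operatorname{sign}u,\log|u|,v)$. The sum of $e^{-\lambda_*r(\eta)}$ over the grid points that can occur is at most $C\iota^{\gamma\lambda_*/\lambda_s}$.

A deep passage ends within $C\iota^\gamma$ of one of two points. So the next run has at most $C\iota^{\gamma-1}$ possible values of $v_*$. The first $v_*$ and the last $y_k$ each have at most $C/\iota$ possible values.

Apply Lemma 2 to each resulting list of triples. It contributes a factor $C$ for each deep passage and $1+C_0\iota/z(y_i)$ for each regular one. For given $v_*$ and $y_k$, the sum over all runs, including the empty one, is at most $\sum_m\mathcal M^m1(y_k)\le1/\iota$. Summing over the number $q$ of deep passages gives
$$\sum_n\int Q_n\,dx\le C\iota^{-3}\sum_{q\ge0}\big(C\iota^{\gamma(1+\lambda_*/\lambda_s)-2}\big)^q.$$
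The exponent is positive by the choice of $\gamma$. The series converges for small $\varepsilon_0$, so $\sum_nQ_n<\infty$ almost everywhere. ∎

Write $J_{\rm run}$ for $J_{A_x}$ over the time interval of a run.

**Lemma 6.** *For every $n$,*
$$J(t_n,x)\ge c\prod_{\rm runs}J_{\rm run}\prod_{\rm deep}e^{(\lambda_*+2\kappa)(t_{i+1}-t_i)}, \tag{4}$$
$$J_{\rm run}\ge c\prod_{i\in\rm run}|T'(y_i)|\,e^{-C(\varepsilon+d_i)r_i}. \tag{5}$$

*Proof.* On a run, compare $A_x$ with $B(t)=s'(t)DF(\varphi_{s(t)}\eta_i)$, where $s$ maps $[t_i,t_{i+1}]$ affinely onto $[0,r_i]$. Then $\|A_x-B\|\le C(\varepsilon+d_i)$. The propagator of $B$ sends $F\wedge\partial_u$ to $F\wedge DR^{k-j}\partial_u$, whose norm is at least $c|(T^{k-j})'(y_j)|$. Claim 3 of Lemma 1 gives (5).

On a deep passage, compare in the same way with the orbit of $\zeta_i$. The $XZ$-plane shows that the Jacobian is at least $c\,e^{(\lambda_u-\lambda_s-C\varepsilon)(t_{i+1}-t_i)}$. Claim 2 of Lemma 1 gives (4), since deep passages are long enough to absorb the constants. ∎

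**Lemma 7.** *Let $\theta,s\in\mathbb R$ and $f(t)=\theta\int_0^tg(x(t'))\,dt'-st$. If $f(t_n)$ is bounded above, then $\limsup_{t\to\infty}f(t)/t\le C|\theta|\mathrm{Lip}(g)\,a$.*

*Proof.* By (1), $\int_0^{r(\zeta)}|\varphi_t\zeta|\,dt\le C$. Put $b=C|\theta|\mathrm{Lip}(g)a$. For $t,t'$ in one passage, Lemma 3 gives
$$\big|f(t)-f(t')-(\theta g(0)-s)(t-t')\big|\le O(1)+b|t-t'|.$$
Let $t\in[t_n,t_{n+1}]$. If $\theta g(0)-s\ge b$, then $f(t)\le f(t_{n+1})+O(1)$. Otherwise $f(t)\le f(t_n)+O(1)+2bt$. ∎

### B.4 Transfer operators

An $n$-cylinder is a set of points whose first $n$ iterates have prescribed signs. It is an interval of length at most $C\lambda^{-n}$. Fix $\vartheta<1$ close to one. Let $\mathcal B$ be the Banach space of bounded functions on $I_*$ whose oscillation on $n$-cylinders is $O(\vartheta^n)$. Its unit ball is compact in the uniform norm. Write $S_n$ for Birkhoff sums under $T$.

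If $u,u'$ lie in one $n$-cylinder, then (2) and contraction along leaves give
$$|R^k(u,v)-R^k(u',v')|\le C\big(\lambda^{-k}|v-v'|+\lambda^{-(n-k)}\big)\qquad(k\le n).$$
Sinai's lemma (Bowen, 1975a, Lemma 1.6) therefore applies to the Hölder parts of $G$ and $r$. Up to bounded coboundaries, $G$ and $r$ equal functions $G_*$ and $r_*$ of $u$ alone. Each is a multiple of $\log z$ plus an element of $\mathcal B$. Consequently,
$$\Big|\int_{\rm run}g(x(t))\,dt-\sum_{i\in\rm run}G_*(y_i)\Big|\le C\|g\|_{\rm Lip}\Big(1+\sum_{i\in\rm run}d_ir_i\Big), \tag{6}$$
and likewise for the duration of the run and $r_*$.

Define
$$\mathcal Pf(y)=\sum_{Tu=y}\frac{\chi(u)f(u)}{|T'(u)|},\qquad \mathcal P_Wf=\mathcal P(e^Wf),\qquad P(W)=\lim_n\frac1n\log\|\mathcal P_W^n1\|_\infty .$$
We use potentials $W=q\log z+W_0$, with $|q|$ small and $W_0\in\mathcal B$.

**Lemma 8.**

1. *The operators $\mathcal P_W$ and $\mathcal P_W(z^{-1-\beta}\,\cdot)$ are bounded on $\mathcal B$ and analytic in $(q,W_0)$. The same holds with $z^{-1}$ in place of $z^{-1-\beta}$.*
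2. *For real $W$, the operator $\mathcal P_W$ is quasi-compact with spectral radius $e^{P(W)}$.*
3. *$\mathcal P^nf=f_0\int\chi f+O(e^{-cn}\|f\|_{\mathcal B})$ in $\mathcal B$, where $f_0$ is the invariant density of $T$.*
4. *If $W$ is real and $\|W_0\|_\infty$ is small, there is a non-atomic probability measure $\mathsf n$ with $\mathcal P_W^*\mathsf n=e^{P(W)}\mathsf n$.*

*Proof.* Let $T_\pm^{-1}$ be the inverse branches. The coefficient of $f\circ T_\pm^{-1}$ is $(\chi z^pe^{W_1})\circ T_\pm^{-1}$, with $W_1\in\mathcal B$ and $\operatorname{Re}p\ge1/\nu-2-\beta-|q|>0$. By (2), $z\circ T_\pm^{-1}$ is Lipschitz and vanishes at one end of its domain. The cutoff vanishes near the other end. Extended by zero, the coefficient thus belongs to $\mathcal B$ and is analytic in the parameters. This proves claim 1.

Separating increments of $f$ from increments of the coefficients gives
$$\|\mathcal P_W^nf\|_{\mathcal B}\le\vartheta^n\|\mathcal P_W^n1\|_\infty\|f\|_{\mathcal B}+C_n\|f\|_\infty .$$
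By Hennion (1993), this inequality and the compact embedding bound the essential spectral radius by $\vartheta e^{P(W)}$. Eigenvalues have modulus at most $e^{P(W)}$, and the spectral radius is at least $e^{P(W)}$. This proves claim 2.

The operator $\mathcal P$ contracts $L^1$, and $\int\mathcal P^n1=\int\chi$ for $n\ge1$. Hence $P(0)=0$, and eigenvalues of modulus one are semisimple. Their eigenfunctions are supported where $\chi=1$, so they are eigenfunctions of the usual Perron–Frobenius operator. Uniqueness and mixing leave only the simple eigenvalue $1$. This proves claim 3.

For claim 4, choose $y$ at which an eigenfunction of maximal modulus does not vanish. Then $\sum_kt^{-k}\mathcal P_W^k1(y)\to\infty$ as $t\downarrow e^{P(W)}$. Normalise the functionals $f\mapsto\sum_kt^{-k}\mathcal P_W^kf(y)$ and take a weak limit. It is an eigenmeasure on the closure of the set of itineraries. Since $|W|\le c'(C+\log|T'|)$ with $c'$ small, the eigenvalue equation gives each $n$-cylinder mass at most $Ce^{-cn}$. The closure adds only countably many points to $I_*$, so the claim follows. ∎

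Suppose $\int g\,d\mu=0$ and put $p(\theta,s)=P(\theta G_*-sr_*)$. Analytic perturbation of the simple eigenvalue gives
$$p(\theta,s)=\tfrac12\bar r\sigma(g)^2\theta^2-\bar rs+O(|\theta|^3+|\theta s|+s^2), \tag{7}$$
uniformly for $\mathrm{Lip}(g)\le1$. In particular $\sigma(g)\le C\,\mathrm{Lip}(g)$. The $n$-th power of any operator close to $\mathcal P$ has norm at most $C$ times the $n$-th power of the modulus of its leading eigenvalue.

### B.5 Proof of Theorem 1

Assume $\int g\,d\mu=0$ and $\mathrm{Lip}(g)=1$. Take $a=\iota=\varepsilon$ and
$$\theta=\frac{\sqrt\varepsilon}{\sigma(g)+\varepsilon^{1/6}},\qquad s=C_2\varepsilon,\qquad w=\frac{e^{\theta G_*-sr_*}}{|T'|}\big(1+C_1\varepsilon z^{-1-\beta}\big).$$

Choose $C_1$ large. By (3), (5) and (6), the contribution of a run to $\exp(\theta\int_0^{t_n}g-st_n)$ is at most $CJ_{\rm run}\prod w(y_i)$. The contribution of a deep passage is at most $e^{\kappa(t_{i+1}-t_i)}$. In (4), a second factor $e^{\kappa(t_{i+1}-t_i)}$ is available to absorb the constant of the next run. Hence
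$$\exp\Big(\theta\int_0^{t_n}g(x(t))\,dt-st_n\Big)\le CQ_n .$$

The operator $\mathcal M$ is dominated by $\mathcal P_{\theta G_*-sr_*}\big((1+C\varepsilon z^{-1-\beta})\,\cdot\big)$. We have $\sigma(g)^2\theta^2\le\varepsilon$ and $\theta^3\le\varepsilon$. By (7) and Lemma 8, the logarithm of the leading eigenvalue of this operator is at most $(C-\bar rC_2/2)\varepsilon$. For large $C_2$, it follows that $\sum_k\|\mathcal M^k1\|_\infty\le1/\varepsilon$.

Lemmas 5 and 7 now give, almost everywhere,
$$\limsup_tB_t(g,x)\le s/\theta+C\varepsilon\le C\big(\sigma(g)\sqrt\varepsilon+\varepsilon^{2/3}\big).$$
Apply the same argument to $-g$. The Wasserstein bound follows by using a countable, uniformly dense set of 1-Lipschitz observables. ∎

## Appendix C. Proof of the lower bound

Normalise $g$ so that $\int g\,d\mu=0$ and $\bar r\sigma(g)^2=1$. Let $\theta>0$ be small, depending on $g$, and put $s=\theta^2/(10\bar r)$. We construct models with defect at most $C\theta^2$ and bias at least $\theta/(20\bar r)$, where $C$ does not depend on $g$. Taking $\theta=\sqrt{\varepsilon/C}$ then proves Theorem 2.

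**Step 1: a small potential that favours biased itineraries.** We claim that there is a union $\mathcal G$ of cylinders of some length $n'$ such that $V=2\theta^2\mathbf 1_{\mathcal G}$ satisfies
$$P(V)\ge1.4\,\theta^2,\qquad P(V-\theta G_*+sr_*)\le0.9\,\theta^2. \tag{8}$$

Let $f_\theta$ and $\mathsf n_\theta$ be the leading eigenfunction and eigenmeasure of $\mathcal P_{\theta G_*}$, normalised so that $\mathsf m=f_\theta\mathsf n_\theta$ is an invariant probability measure. Write $p(\theta)=p(\theta,0)$. Then $\int G_*\,d\mathsf m=p'(\theta)=\theta+O(\theta^2)$.

For small real $t$ we have $\int e^{tS_nG_*}d\mathsf m\le Ce^{n(p(\theta+t)-p(\theta))}$. By Chernoff's bound, $S_nG_*/n\to p'(\theta)$ in $\mathsf m$-probability. Fix $n$ large. The set $\{S_nG_*>0.9\,\theta n\}$ is open in $I_*$. For large $n'$, it contains a union $\mathcal G$ of $n'$-cylinders with $\mathsf m(\mathcal G)\ge0.99$.

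Jensen's inequality gives
$$\mathsf n_\theta(\mathcal P_V^kf_\theta)=e^{kp(\theta)}\int e^{S_k(V-\theta G_*)}d\mathsf m\ge\exp\big(k[p(\theta)+1.98\,\theta^2-\theta p'(\theta)]\big).$$
This proves the first bound in (8).

For the second, put $\mathcal N=\mathcal P_{-\theta G_*+sr_*}$. By convexity,
$$e^{S_{kn}V}\le\frac1n\sum_{j<n}\exp\Big(\sum_{i<k}nV\circ T^{j+in}\Big).$$
Applying $\mathcal N^{kn}$ block by block yields $P(V-\theta G_*+sr_*)\le n^{-1}\log\|\mathcal N^ne^{nV}\|_\infty$. On $\mathcal G$ we have $-\theta S_nG_*\le\theta S_nG_*-1.8\,\theta^2n$. Therefore
$$\|\mathcal N^ne^{nV}\|_\infty\le Ce^{np(-\theta,-s)}+Ce^{n(0.2\,\theta^2+p(\theta,-s))}.$$
By (7), $p(\pm\theta,-s)=0.6\,\theta^2+O(\theta^3)$. This proves (8) for large $n$.

**Step 2: turning the potential into a change of slope.** Write $P=P(V)$, so that $P\le2\theta^2$. Lemma 8 gives a non-atomic measure with $\mathcal P^*\mathsf n=e^{P-V}\mathsf n$. Since $\mathsf n(\mathcal P^k1)\ge e^{-2\theta^2k}$, claim 3 of that lemma forces $\mathsf n(f_0)>0$. Rescale so that $\mathsf n(f_0)=1$.

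For a large delay $\ell$, put $\mathsf n_\ell=(\mathcal P^*)^\ell\mathsf n$. The identity $\mathcal P^*(f\mathsf n)=(f\circ T)\mathcal P^*\mathsf n$ gives
$$\mathcal P^*\mathsf n_\ell=e^{P-V\circ T^\ell}\mathsf n_\ell. \tag{9}$$
These measures are mutually equivalent and converge to $\chi\,du$. Hence each has full support in $I_0$.

Let $h(u)$ be the signed $\mathsf n_\ell$-measure of the interval from $0$ to $u$. It is continuous and strictly increasing on $I_0$. Approximating indicators by Lipschitz functions in claim 3 of Lemma 8 gives
$$\sup_{I_0}|h-\mathrm{id}|\le e^{-3c_1\ell}$$
for large $\ell$, where $c_1>0$ depends only on the flow.

For an interval $A\subset I_0$ on one side of $0$, (9) gives $\mathsf n_\ell(TA)=\int_A|T'|e^{P-V\circ T^\ell}d\mathsf n_\ell$. Thus $\tilde T=h\circ T\circ h^{-1}$ is piecewise $C^1$, and
$$|\tilde T'|\circ h=|T'|\,e^{P-V\circ T^\ell} \tag{10}$$
outside a finite set.

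Set $\varrho=e^{-c_1\ell}$ and define $\iota$ by $\iota^\gamma=\varrho^\nu$. A passage is then deep exactly when $|u_i|<\varrho$. Below, $o(1)$ refers to $\ell\to\infty$.

For $|u|\ge\varrho/4$ and $u$ near $u(\Sigma_0)$, put $b_0(u)=T_\pm^{-1}(\tilde Tu)-u$, using the branch that contains $u$. This is well defined, because $|\tilde Tu-Tu|\le C\varrho^{2+\nu}$. Moreover $|b_0|\le\varrho^2$, and (10) gives
$$1+b_0'=(1+o(1))\exp(P-V\circ T^\ell\circ h^{-1}). \tag{11}$$
Multiply $b_0$ by a cutoff with derivative $O(1/\varrho)$ that equals one near $u(\Sigma_0)\cap\{|u|\ge\varrho/2\}$. Then mollify at a small scale $\eta$. The result is a smooth function $b$ with $|b|\le\varrho^2$ and $|b'|\le3\theta^2$.

**Step 3: the vector field.** Let $\Theta(u,v)=(u+b(u)\omega(v),v)$, where the cutoff $\omega$ vanishes near $\pm1$ and equals one near $v(\Sigma_0)$. The chart is $C^1$ and $\sup|b|\to0$. Hence, in fixed smooth coordinates on $\Sigma$,
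$$\|\Theta-\mathrm{id}\|_{C^1}\le C\theta^2,\qquad \|\Theta-\mathrm{id}\|_\infty\le C\varrho^2 .$$
In a fixed flow box just after $\Sigma$, interpolate linearly from $\mathrm{id}$ to $\Theta$, with a smooth profile in the flow direction. Let $e_*$ be the generator of this isotopy. It is $C^1$, with $\|e_*\|_{\rm Lip}\le C\theta^2$ and $\sup|e_*|\le C\varrho^2$. The return map of $F+e_*$ is $R\circ\Theta$. On $\Sigma_0$ its quotient is $T_*=T\circ(\mathrm{id}+b)$.

Consider any model within $\eta'$ of $e_*$. We choose $\ell$ large, then $\eta$ small, and then $\eta'$ small. Appendix B applies with $a=C\varrho^2$ and the value of $\iota$ above.

**Step 4: the Jacobian of a run.** Let $\tilde u_i=u(x(t_i))$. We ignore the first passage, which contributes only a constant factor. On regular passages, $\tilde u_i/y_i=1+o(1)$. Therefore
$$|T_*'(\tilde u_i)|=(1+o(1))\,|T'(y_i)|\,(1+b'(\tilde u_i)).$$

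For fixed $\ell$, regular passages have bounded duration. Take a block of at most $m$ of them. As $\eta'\to0$, the orbit and its propagator converge uniformly to those of $F+e_*$. The argument with $F\wedge\partial_u$ in Lemma 6 bounds the Jacobian of the block below by $c\prod|T_*'(\tilde u_i)|$, with $c$ independent of $m$. Choose $m$ large in terms of $\theta$, and use claim 2 of Lemma 1. This gives
$$J_{\rm run}\ge c\prod_{i\in\rm run}|T_*'(\tilde u_i)|\,e^{-0.1\theta^2}.$$

Suppose that passages $i,\dots,i+\ell+n'$ lie in one run. There $\tilde u_{j+1}-\tilde T\tilde u_j\to0$ uniformly as $\eta,\eta'\to0$. So for $|u-\tilde u_i|\le\eta$, the point $h^{-1}(u)$ has the same first $\ell+n'$ signs as $y_i$. On this neighbourhood, $V\circ T^\ell\circ h^{-1}$ is therefore constant and equal to $V(y_{i+\ell})$. By (11),
$$\log(1+b'(\tilde u_i))\ge P-V(y_{i+\ell})-o(1).$$
For the last $\ell+n'$ indices of the run, we use $|b'|\le3\theta^2$. Shifting the sum of $V$ by $\ell$ places costs at most $2\theta^2\ell$. Together with (8), this yields
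$$J_{\rm run}\ge c\,e^{-C\theta^2(\ell+n')}\prod_{i\in\rm run}|T'(y_i)|\,e^{1.2\theta^2-V(y_i)}. \tag{12}$$

**Step 5: almost every orbit is biased.** Apply Lemma 5 with
$$w=|T'|^{-1}\exp(V-\theta G_*+sr_*-\theta^2).$$
By (8), the corresponding transfer operator has spectral radius at most $e^{-0.1\theta^2}$. It does not depend on $\ell$, and the factor $1+C_0\iota/z$ changes it by $O(\iota)$ in norm. Hence $\sum_k\|\mathcal M^k1\|_\infty$ stays bounded as $\ell\to\infty$, and is eventually at most $1/\iota$.

Now combine (4), (6) and (12). By (3), the spare factor $e^{0.2\theta^2}$ of each regular passage absorbs the errors $d_ir_i$. For each deep passage, one factor $e^{\kappa(t_{i+1}-t_i)}$ absorbs the integral of $s-\theta g$. The other is at least $c\,e^{\kappa c_1\ell/\lambda_u}$. For small $\theta$ and large $\ell$, it absorbs the prefactor in (12) and the constant in (6). Thus
$$\exp\Big(st_n-\theta\int_0^{t_n}g(x(t))\,dt\Big)\le C'Q_n,$$
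with $C'$ independent of $n$. Lemmas 5 and 7 give, almost everywhere,
$$\liminf_tB_t(g,x)\ge\frac s\theta-C\,\mathrm{Lip}(g)\,a\ge\frac{\theta}{20\bar r}.$$

Finally, polynomials are dense in $C^1(\mathcal X)$. Every polynomial is a finite sum of univariate polynomials of linear forms. Interpolating these piecewise linearly gives shallow ReLU networks that converge in Lipschitz norm. Both classes therefore contain fields within $\eta'$ of $F+e_*$. ∎

## Appendix D. Proof of Theorem 3

Constants in this appendix may also depend on $\rho$.

**The sampled neurons.** The quadratic part $Q$ of the Lorenz field satisfies $w\cdot Q(w)=0$. With $y'=y+tw$ and $|w|=1$, the pair law is therefore comparable to $|q_w(y)|\,t\,dt\,dw\,dy$, where
$$q_w(y)=w^\top DF(y)w=-10w_1^2-w_2^2-\tfrac83w_3^2+(38-y_3)w_1w_2+y_2w_1w_3 .$$
The gradient of $q_w$ is $w_1(0,w_3,-w_2)$, which is orthogonal to $w$. If it vanishes, $q_w$ is a negative constant. So $q_w$ never vanishes identically on a plane $w\cdot y=b$. By continuity and compactness, the density $\pi(w,b)$ is bounded above, and bounded away from zero on the planes that meet $2\mathcal X$.

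**Least-squares error.** Extend a component $F_j$ from $2\mathcal X$ to a smooth compactly supported function. Fourier inversion in polar coordinates writes it as $\int_{S^2}f_w(w\cdot x)\,dw$, with $f_w$ bounded in $C^2$. Taylor's formula for $f_w$ then gives, on $2\mathcal X$,
$$F_j(x)=\text{affine}(x)+\mathbb E_\pi\big[k(w,b)\,(w\cdot x-b)_+\big]$$
with $k$ bounded.

Replacing the expectation by the sample mean gives a coefficient vector $\mathbf a^*$ with $|\mathbf a^*|\le C$. Let $\mathbf e_j$ be the coefficient vector of the $j$-th coordinate function, so that $\dot S\mathbf e_j$ is the scaled vector of observed velocities. Conditionally on the data, McDiarmid's inequality gives $|S\mathbf a^*-\dot S\mathbf e_j|\le C\varsigma$ with probability at least $1-N^{-2}$.

We have $\|S_\varsigma^+\|\le1/\varsigma$ and $\|S-SS_\varsigma^+S\|\le\varsigma$. Hence $\hat{\mathbf a}=L\mathbf e_j$ satisfies $|\hat{\mathbf a}|\le C$, and $E=\hat{\mathbf a}\cdot\Phi-F_j$ has empirical root mean square at most $C\varsigma$.

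**Lipschitz error.** Cover $\frac32\mathcal X$ by cubes of side $l=\varsigma^{1/3}$, each divided into subcubes of side $l/10$. By Chernoff's bound, with probability at least $1-N^{-2}$, each cube meets at most $CNl$ kink planes and each subcube contains at least $cMl^3$ data points.

By Cauchy–Schwarz, $\nabla E$ oscillates on a cube by at most $N^{-1/2}|\hat{\mathbf a}|\sqrt{CNl}+Cl\le C\sqrt l$. So $E$ is within $Cl^{3/2}$ of an affine function whose gradient is within $C\sqrt l$ of $\nabla E$.

Each subcube contains a data point with $|E|\le C\varsigma l^{-3/2}=Cl^{3/2}$. Using the corner subcubes, the affine function is $O(l^{3/2})$ on the cube, and its gradient is $O(\sqrt l)$. Therefore the Lipschitz norm of $E$ on $\frac32\mathcal X$ is at most $C\varsigma^{1/6}$.

**The forecast as a model.** Every function $\mathbf a\cdot\Phi$ has Lipschitz norm at most $C|\mathbf a|$. Thus $\|\dot S\|\le C$ and $\|L\|\le C/\varsigma$. For $\tau\le N^{-3/5}\le\varsigma^{7/6}$,
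$$e^{\tau L}\mathbf e_j=\mathbf e_j+\tau\hat{\mathbf a}+O(\tau^2/\varsigma).$$
It follows that $x_{k+1}=x_k+\tau_kV_k(x_k)$, where $V_k-F$ has Lipschitz norm at most $C\varsigma^{1/6}$ on $\frac32\mathcal X$.

At time $s\in[0,\tau_k]$ into step $k$, the polygon through the points $x_k$ solves $\dot x=V_k\circ(\mathrm{id}+sV_k)^{-1}(x)$. This is a model with defect at most $C\varsigma^{1/6}$. Its empirical measures differ from the weighted discrete ones by $O(N^{-3/5})$ in $W_1$. Theorem 1 gives the bound $C\varsigma^{1/12}=C(\log N/N)^{1/24}$. ∎
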